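\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\epsilon}

\begin{document}

\title[Estimators and linear expansion]
{One-Sample Estimators and Linear Expansion in Non-Amenable Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of recovering an element $\theta$ of a discrete group from
one sample $\theta s$, where $s$ has a known distribution. We prove that for every
non-amenable group there is a constant $c>0$ and, for each $d$, a symmetric set $S$
of at most $d$ elements such that $|FS|\geq cd|F|$ for all finite sets $F$. When $s$
is uniform on $S$, some estimator therefore succeeds with probability bounded below
independently of $d$ and $\theta$, while shift-invariant estimators succeed with
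probability $O(1/d)$. The same method shows that every non-amenable action has a
paradoxical decomposition into $M$ copies that uses at most $M(\log M)^{3+o(1)}$
pieces. Some power of the logarithm is necessary: we give a non-amenable group that
requires at least a constant times $M(\log M)^{1/4}$ pieces.
\end{abstract}

\maketitle

\section{Introduction}

When an estimation problem has a group of symmetries, it is customary to use an
estimator that respects them. If the group is amenable, the Hunt--Stein theorem says
that this costs nothing in the worst case; see \cite{BM} for a survey. For other
groups it may cost something, and one would like to know how much.

We take up this question in its simplest form. Let $G$ be a discrete group and let
$\mu$ be a finitely supported distribution on $G$. We see one sample $x=\theta s$,
where $\theta\in G$ is unknown and $s$ is drawn from $\mu$. An \emph{estimator} is a
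function $e:G\to G$. Schulman and Vazirani \cite{SV} and Abrams, Ganzell, Landau,
Landau, Pommersheim and Zaslow \cite{AGLLPZ} judge an estimator by its worst-case
probability of landing within a given threshold of $\theta$. For a word metric and a
small threshold, this \emph{quality} is
\begin{equation}\label{Eqn:Quality}
Q(e)=\inf_\theta\ \mu\{s: e(\theta s)=\theta\}.
\end{equation}
An estimator is \emph{shift-invariant} if $e(gx)=ge(x)$ for all $g$ and $x$. Such an
estimator has the form $e(x)=xw$, so its quality is at most the largest atom of $\mu$.

The paper \cite{AGLLPZ} ends with an example, due to Schulman, in which $G$ is the
vertex set of a trivalent tree and the sample is a random neighbor of $\theta$. On
the tree of valence $d$, the same estimator (step toward a fixed root) has quality
$(d-1)/d$, while shift-invariant estimators have quality at most $1/d$. Thus the
noise can be spread over arbitrarily many points and still fail to hide $\theta$.
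Stone's Flatland paradox \cite{Stone} is a close relative. The authors of
\cite{AGLLPZ} remark that their example extends to groups with infinitely many ends,
and they ask when shift-invariant estimators can be optimal.

A non-amenable group need not resemble a tree. For every $m$ there is one in which
all $m$-generated subgroups are finite \cite[Corollary 4.3]{EGS}, and there no
distribution on $m$ points rewards breaking the symmetry. Our main result is that the
behavior seen on trees nevertheless occurs, up to a constant factor, in every
non-amenable group. We show that there is a constant $c>0$, depending on $G$, and for
each $d$ a symmetric set $S$ with $|S|\leq d$ and
\begin{equation}\label{Eqn:Main}
|FS|\geq cd\,|F| \qquad\text{for all finite } F\subset G
\end{equation}
(Theorem~\ref{Thm:Linear}). Since $|FS|\leq d|F|$ always, this is best possible apart
from the value of $c$. For the uniform distribution on $S$ we obtain an estimator of
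quality at least $c/2$, while shift-invariant estimators have quality at most
$1/(cd)$. If a list of guesses is allowed, then there are distributions with
arbitrarily small atoms for which quality $1-\e$ is reached by lists whose length
depends only on $G$ and $\e$ (Theorem~\ref{Thm:Estimators}). Each of these properties
characterizes non-amenability.

Earlier methods fall short of (\ref{Eqn:Main}) by a factor that grows with $d$. Taking
$S$ to be a power of a fixed set gives $|FS|\geq d^{\alpha}|F|$ for some $\alpha>0$;
compare Thom's bounds on the spectral radius \cite{Thom}. The best bound we know is
$|FS|\geq d^{1-o(1)}|F|$, which follows by the Cauchy--Schwarz inequality from the
almost Ramanujan amplification theorem of Jeronimo, Mittal, Roy and Wigderson
\cite{JMRW}. In both cases the guaranteed quality tends to zero. Gerasimova, Gruber,
Monod and Thom \cite{GGMT} studied the corresponding problem for edge boundaries.
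There the optimal exponent varies from one non-amenable group to another.

Our second result concerns the Banach--Tarski paradox. For a non-amenable group, or
more generally a non-amenable action, let $\tau_M$ be the least number of disjoint
pieces whose translates cover $M$ copies of the whole space. Thus $\tau_2$ is the
Tarski number. Repeated doubling \cite[Lemma 3.3]{EGS} gives
$\tau_M=O(M^{\log_2\tau_2})$, where the exponent is at least $2$ and can be
arbitrarily large, and \cite{JMRW} leads to $\tau_M\leq M^{2+o(1)}$. We prove that
\[
\tau_M\leq M(\log M)^{3+o(1)}
\]
for every fixed non-amenable action (Theorem~\ref{Thm:Pieces}).

Section~\ref{Sec:Prelim} relates estimators to expansion. Both results rest on
Section~\ref{Sec:Compress}, where we attach a label to each point and show how to
shorten the label, by moving the point, with almost no loss of information. The
combination of a spectral step with small random maps comes from the lossless
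conductors of Capalbo, Reingold, Vadhan and Wigderson \cite{CRVW}. Our division into
heavy and light points follows Golowich \cite{Gol} (see also \cite{CRT}), and repeated
condensing appears in \cite{RSW}. The new point is that the step can be carried out
inside an arbitrary non-amenable action and repeated until the label has bounded
length. Sections~\ref{Sec:Estimators} and~\ref{Sec:Pieces} use two different
schedules for this repetition.

In Section~\ref{Sec:Examples} we give a non-amenable group for which $\tau_M/M$ grows
at least like $(\log M)^{1/4}$, and non-amenable actions for which it grows at least
like $\log M/\log\log M$. The latter also show that, for actions, the constant in
(\ref{Eqn:Main}) cannot be absolute. We do not know whether it can be absolute for
groups acting on themselves, once $d$ is large.

\section{Estimators and expansion}\label{Sec:Prelim}

We write $[m]=\{1,\ldots,m\}$. Throughout, a discrete group $G$ acts on the right on a
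nonempty set $X$; the main case is $X=G$. The parameter $\theta$ and the sample
$\theta s$ lie in $X$, and the quality of $e:X\to X$ is defined by
(\ref{Eqn:Quality}). A \emph{confidence set of size $L$} is a function $C$ that assigns
to each $x\in X$ a set of at most $L$ points of $X$. Its quality is
\[
Q(C)=\inf_\theta\ \mu\{s:\theta\in C(\theta s)\}.
\]

The action is \emph{non-amenable} if there are a finite set $A\subset G$ and $\eta>0$
such that
\begin{equation}\label{Eqn:Folner}
\sum_{a\in A}|Fa\setminus F|\geq\eta|F|\qquad\text{for all finite }F\subset X.
\end{equation}
By F\o lner's criterion this is equivalent to the absence of an invariant mean on $X$
(see \cite{CGH}). For $X=G$ it says that $G$ is non-amenable.

We use Hall's theorem in the following form \cite[Lemma 2.7]{EGS}. Let $k$ be a
positive integer and let $(N_i)_{i\in I}$ be a family of finite sets. If
$|\bigcup_{i\in J}N_i|\geq k|J|$ for all finite $J\subset I$, then there are pairwise
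disjoint $k$-element sets $E_i\subset N_i$.

\begin{lem}\label{Lem:Hall}
Let $\mu$ be uniform on a finite set $S\subset G$, and let $k$ be a positive integer.
If $|FS|\geq k|F|$ for all finite $F\subset X$, then some estimator has quality at
least $k/|S|$. When $X=G$ the converse also holds.
\end{lem}

\begin{proof}
Choose disjoint $k$-element sets $E_\theta\subset\theta S$, and let $e=\theta$ on
$E_\theta$. Conversely, if $X=G$ and $Q(e)\geq k/|S|$, then the sets
$e^{-1}(\theta)\cap\theta S$ for $\theta\in F$ are disjoint subsets of $FS$ with at
least $k$ elements each.
\end{proof}

The next lemma is the elementary case of the Hunt--Stein theorem.

\begin{lem}\label{Lem:Amenable}
Let $X=G$ and let $C$ be a confidence set of size $L$. If $C$ is shift-invariant, or
if $G$ is amenable, then $Q(C)\leq L\max_s\mu(s)$.
\end{lem}

\begin{proof}
If $C(x)=xC(1)$, then $C$ succeeds exactly when $s^{-1}\in C(1)$. For general $C$, let
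$S$ be the support of $\mu$. Summing over $\theta$ in a finite set $F$ gives
\[
|F|\,Q(C)\leq\sum_{x\in FS}\ \sum_{\theta\in C(x)}\mu(\theta^{-1}x)
\leq|FS|\,L\max_s\mu(s).
\]
If $G$ is amenable, then $|FS|/|F|$ can be made arbitrarily close to $1$.
\end{proof}

Non-amenability will enter only through a spectral gap. We allow finite $X$ as well,
since the same proof then applies to expander graphs.

\begin{dfn}
Let $a=(a_1,\ldots,a_D)$ be a list of elements of $G$, with repetitions allowed, and
put
\[
P_a\phi(x)=\frac1D\sum_{s=1}^D\phi(xa_s).
\]
The \emph{norm} of $a$ is the operator norm of $P_a$ on $\ell^2(X)$ if $X$ is
infinite, and on the functions with sum zero if $X$ is finite.
\end{dfn}

If $a$ has length $D$ and norm $\lambda$, then the list of all $i$-fold products of
its entries has length $D^i$ and norm at most $\lambda^i$. The following two facts are
standard.

\begin{lem}\label{Lem:Gap}
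A non-amenable action has a list of norm less than $1$.
\end{lem}

\begin{proof}
Take the list consisting of $1$ and the elements of $A$. It suffices to test it on
finitely supported $\phi\geq0$ with $\|\phi\|_2=1$. Write $\phi_a(x)=\phi(xa)$.
Applying (\ref{Eqn:Folner}) to the level sets of $\phi^2$ and integrating, we get
\[
\eta\leq\sum_{a\in A}\|\phi^2-\phi_a^2\|_1\leq2\sum_{a\in A}\|\phi-\phi_a\|_2 .
\]
By the parallelogram law, some $a\in A$ satisfies
$\|\phi+\phi_a\|_2^2\leq4-\eta^2/(4|A|^2)$, and the lemma follows.
\end{proof}

\begin{lem}\label{Lem:Mixing}
Let $a$ have norm at most $\lambda$, let $\delta>0$, and let $V\subset X$ be finite
with $|V|\leq\delta|X|/2$. Then $P_a1_V>\delta$ at no more than
$4\lambda^2\delta^{-2}|V|$ points.
\end{lem}

\begin{proof}
Let $\alpha=|V|/|X|$, which is $0$ if $X$ is infinite. Then
$\|P_a1_V-\alpha\|_2^2\leq\lambda^2|V|$, and $P_a1_V-\alpha>\delta/2$ at each of the
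points in question.
\end{proof}

\section{The non-amenable case: shortening labels}\label{Sec:Compress}

We think of $(x,r)\in X\times[M]$ as a point $x$ carrying a label $r$. For
$W\subset X\times[M]$, the \emph{fiber} over $x$ is $W_x=\{r:(x,r)\in W\}$. We want to
map $X\times[M]$ to $X\times[M']$, with $M'$ much smaller than $M$, while merging few
elements of $W$. We first move each point by a group element computed from its label.
The spectral gap will force most elements into small fibers, and a small fiber can
then be hashed into a smaller set of labels.

In this section $b,Y,t,M,D,K$ are positive integers with
\begin{equation}\label{Eqn:Parameters}
b\geq3,\qquad b+2\leq Y\leq t,\qquad M\leq t^{b-2}.
\end{equation}
We need two finite objects, known as a sampler and a lossless condenser. Both come
from the usual counting arguments, and neither depends on the action.

\begin{lem}\label{Lem:Random}
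There are maps $f:[M]\times[Y]\to[D]$ and $h:[M]\times[Y]\to[Kt^2]$ with the following
properties.
\begin{enumerate}
\item[(a)] If $T\subset[D]$ and $|T|\leq D/t^2$, then fewer than $D$ labels $r$ satisfy
$f(r,y)\in T$ for $b$ or more values of $y$.
\item[(b)] If $R\subset[M]$ and $|R|\leq K$, then
$\sum_{z\in[Y]}|h(R,z)|\geq(Y-b)|R|$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose the values of $f$ independently and uniformly. For fixed $T$ and $r$, the chance
that $f(r,y)\in T$ for at least $b$ values of $y$ is at most $Y^bt^{-2b}\leq t^{-b}$.
So (a) fails with probability at most $2^DM^Dt^{-bD}\leq(2/t^2)^D<1$.

Choose $h$ in the same way. Fix $R$ with $|R|=n$, where $1\leq n\leq K$, and reveal the
$nY$ values of $h$ on $R\times[Y]$ one at a time. Each repeats an earlier value with
the same $z$ with conditional probability at most $t^{-2}$. The chance of at least
$bn$ repeats is therefore at most
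\[
\binom{nY}{bn}t^{-2bn}\leq(3Y/b)^{bn}\,t^{-2bn}\leq t^{-bn}.
\]
So (b) fails with probability at most
$\sum_{n\geq1}M^nt^{-bn}\leq\sum_{n\geq1}t^{-2n}<1$.
\end{proof}

Given a list $a$ of length $D$ and $y,z\in[Y]$, define
\[
\Phi_{y,z}:X\times[M]\to X\times[Kt^2],\qquad
\Phi_{y,z}(x,r)=\bigl(xa_{f(r,y)},\,h(r,z)\bigr).
\]

\begin{lem}\label{Lem:Key}
Let $a$ have norm at most $\lambda$, and let $W\subset X\times[M]$ be a finite set
whose fibers have at most $m$ elements. Suppose that
\begin{enumerate}
\item[(i)] $4m\lambda^2t^6\leq K$;
\item[(ii)] either $D^2t^2\leq K$, or every nonempty fiber of $W$ has at least $Dt$
elements;
\item[(iii)] $2t^3|W|\leq K|X|$ (which is automatic if $X$ is infinite).
\end{enumerate}
Then
\[
\sum_{y,z\in[Y]}|\Phi_{y,z}(W)|\geq(Y-b-2)(Y-b)\,|W|.
\]
\end{lem}

\begin{proof}
Say that a triple $(x,r,y)\in W\times[Y]$ \emph{lands} at $xa_{f(r,y)}$. Call a point
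\emph{heavy} if more than $K$ triples land at it, and let $V$ be the set of heavy
points. There are $Y|W|$ triples, so
\begin{equation}\label{Eqn:Heavy}
|V|\leq t|W|/K .
\end{equation}

\smallskip
\noindent{\bf Claim.} At most $(b+2)|W|$ triples land in $V$.
\smallskip

For $x\in X$ let $T_x=\{s\in[D]:xa_s\in V\}$, so that $(x,r,y)$ lands in $V$ exactly
when $f(r,y)\in T_x$. Let $U=\{x:|T_x|>D/t^2\}$. By (iii) and (\ref{Eqn:Heavy}) we may
apply Lemma~\ref{Lem:Mixing} with $\delta=t^{-2}$. Using (i), we find that the number
of elements of $W$ lying over $U$ is at most
\[
m|U|\leq4m\lambda^2t^4|V|\leq4m\lambda^2t^5|W|/K\leq|W|/t .
\]

Call $(x,r)\in W$ \emph{exceptional} if $x\notin U$ and $f(r,y)\in T_x$ for at least
$b$ values of $y$. By Lemma~\ref{Lem:Random}(a), each fiber has fewer than $D$
exceptional elements. Under the second alternative in (ii), there are therefore at
most $|W|/t$ exceptional elements in all. Under the first, note that an exceptional
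$(x,r)$ has $T_x\neq\emptyset$, so $x$ is one of the at most $D|V|$ points $va_s^{-1}$
with $v\in V$. The number of exceptional elements is then at most
$D^2|V|\leq D^2t|W|/K\leq|W|/t$.

The elements that lie over $U$ or are exceptional account for at most
$2Y|W|/t\leq2|W|$ triples. Every other element of $W$ lands in $V$ for fewer than $b$
values of $y$. This proves the claim.

\smallskip
Now for $v\notin V$ and $y\in[Y]$, let
\[
R_{v,y}=\{r\in[M]:(va_{f(r,y)}^{-1},r)\in W\}.
\]
The elements of $R_{v,y}$ correspond to the triples with last coordinate $y$ that land
at $v$. Hence $|R_{v,y}|\leq K$, and the claim gives
\[
\sum_{v\notin V}\sum_y|R_{v,y}|\geq(Y-b-2)|W|.
\]
The fiber of $\Phi_{y,z}(W)$ over $v$ is $h(R_{v,y},z)$. Summing over $z$ by
Lemma~\ref{Lem:Random}(b), and then over $v$ and $y$, completes the proof.
\end{proof}

The following language is convenient for iterating the lemma.

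\begin{dfn}
A \emph{transfer} $\Psi$ of \emph{degree} $\Delta$ from $M$ labels to $M'$ labels
assigns to each $r\in[M]$ a set $\Psi_r\subset G\times[M']$ with at most $\Delta$
elements. For $W\subset X\times[M]$ we put
\[
\Psi(W)=\{(xg,r'):(x,r)\in W,\ (g,r')\in\Psi_r\}.
\]
\end{dfn}

The composite of two transfers is a transfer, and the degrees multiply. Assigning to
$r$ the $Y^2$ pairs
\begin{equation}\label{Eqn:Transfer}
\bigl(a_{f(r,y)},\ (h(r,z),y,z)\bigr),\qquad y,z\in[Y],
\end{equation}
gives a transfer of degree $Y^2$ from $M$ labels to $Kt^2Y^2$ labels. Because $y$ and
$z$ are recorded in the new label, it satisfies
$|\Psi(W)|=\sum_{y,z}|\Phi_{y,z}(W)|$.

\section{The non-amenable case: estimators}\label{Sec:Estimators}

In this section we assume that the action has a list of length $D_0$ and norm at most
$\rho<1$. We append copies of the identity until the length is a power of two, which
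keeps the norm below $1$, and then take products. This gives a list of length
$2^\kappa$ and norm at most $2^{-6}$, where $\kappa\geq1$ depends only on $D_0$ and
$\rho$. Put
\[
n=2\kappa+7,\qquad\beta=2n+6,\qquad M_i=2^{ni}.
\]
Since $n\geq9$, we have $\beta2^{-n}\leq1/2$.

\begin{lem}\label{Lem:Step}
For each $i\geq n$ there is a transfer $\Psi^i$ of degree $4^i$ from $M_i$ labels to
$M_{i-1}$ labels such that
\[
|\Psi^i(W)|\geq(1-\beta2^{-i})\,4^i\,|W|
\]
for every finite $W\subset X\times[M_i]$ with $|W|\leq|X|$.
\end{lem}

\begin{proof}
Let $t=2^i$. The $i$-fold products of our list form a list of length $D=t^\kappa$ and
norm at most $\lambda=t^{-6}$. Take
\[
M=m=t^n,\qquad K=t^{n-5},\qquad b=n+2,\qquad Y=t .
\]
Then (\ref{Eqn:Parameters}) holds. The three hypotheses of Lemma~\ref{Lem:Key} hold
because $4m\lambda^2t^6=4t^{n-6}\leq K$, $D^2t^2=K$, and $2t^3\leq K$. So the transfer
(\ref{Eqn:Transfer}) multiplies the size of $W$ by at least
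$(t-b-2)(t-b)\geq(1-\beta/t)t^2$. It uses $Kt^4=2^{i(n-1)}$ new labels, and this is at
most $M_{i-1}$ because $i\geq n$.
\end{proof}

The losses $\beta2^{-i}$ are summable. So however many of these transfers we compose,
the total loss is governed by the last one. For $F\subset X$ and
$\Sigma\subset G\times[L]$, write $F\Sigma=\{(xg,r):x\in F,\ (g,r)\in\Sigma\}$.

\begin{lem}\label{Lem:Labeled}
For all integers $j\geq n$ and $d\geq1$, there are an integer $N$ with
$d/2\leq N\leq d$ and a set $\Sigma\subset G\times[M_j]$ with $|\Sigma|\leq N$ such
that
\[
|F\Sigma|\geq(1-\beta2^{-j})\,N\,|F|
\]
for every finite $F\subset X$ with $|F|\leq|X|/d$.
\end{lem}

\begin{proof}
For $i\geq j$ let $\Delta_i=\prod_{l=j+1}^i4^l$, so that $\Delta_j=1$. Choose the
largest $i$ with $\Delta_i\leq d$, and put $u=\lfloor d/\Delta_i\rfloor$ and
$N=u\Delta_i$. Then $d/2\leq N\leq d$ and $1\leq u<4^{i+1}\leq M_i$.

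Let $\Psi=\Psi^{j+1}\circ\cdots\circ\Psi^i$, understood as the identity if $i=j$. This
is a transfer of degree $\Delta_i$ from $M_i$ labels to $M_j$ labels. Let
$\Sigma=\Psi_1\cup\cdots\cup\Psi_u$. Then $|\Sigma|\leq N$ and
$F\Sigma=\Psi(F\times[u])$. Every intermediate image of $F\times[u]$ has at most
$N|F|\leq|X|$ elements, so Lemma~\ref{Lem:Step} applies at each stage. Hence
\[
|F\Sigma|\geq N|F|\prod_{l=j+1}^i(1-\beta2^{-l})\geq(1-\beta2^{-j})N|F|.\qedhere
\]
\end{proof}

The number of labels that remain does not depend on $d$, so we can afford to forget
them.

\begin{thm}\label{Thm:Linear}
Suppose that the action of $G$ on $X$ has a list of length $D_0$ and norm at most
$\rho<1$. There is a constant $c>0$, depending only on $D_0$ and $\rho$, such that for
every integer $d\geq1$ some symmetric set $S\subset G$ with $|S|\leq d$ satisfies
\[
|FS|\geq cd\,|F|\qquad\text{for all finite $F\subset X$ with }|F|\leq|X|/d .
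\]
In particular, for every non-amenable action this holds for all finite $F\subset X$.
\end{thm}

\begin{proof}
We take $c=1/(12M_n)$. For $d=1$ let $S=\{1\}$. For $d\geq2$, apply
Lemma~\ref{Lem:Labeled} with $j=n$ and with $\lfloor d/2\rfloor\geq d/3$ in place of
$d$. Let $S_0$ be the projection of $\Sigma$ to $G$, and let $S=S_0\cup S_0^{-1}$. Then
$|S|\leq d$. Since $F\Sigma\subset FS\times[M_n]$, we have
\[
M_n|FS|\geq\tfrac12N|F|\geq\tfrac1{12}d\,|F|.
\]
The last statement follows from Lemma~\ref{Lem:Gap}.
\end{proof}

The elements of $S$ are words in the original list, and these words depend only on
$D_0$, $\rho$ and $d$. Thus one set of words turns any family of finite Cayley or
Schreier expanders of a given degree into a family whose vertex expansion is linear in
$d$, for all sets of density up to $1/d$.

We now return to estimation.

\begin{thm}\label{Thm:Estimators}
For a discrete group $G$ acting on itself, the following are equivalent.
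\begin{enumerate}
\item[(a)] $G$ is non-amenable.
\item[(b)] There is $q>0$ such that, for arbitrarily large finite symmetric sets $S$,
the uniform distribution on $S$ has an estimator of quality at least $q$.
\item[(c)] For every $\e\in(0,1)$ there is $L$ such that, for finitely supported
distributions whose largest atom is arbitrarily small, some confidence set of size $L$
has quality at least $1-\e$.
\end{enumerate}
When these hold, one can take $L\leq(2/\e)^{B}$ in (c), with $B$ depending only on $G$.
\end{thm}

In (b) and (c) the sets and distributions are asserted to exist; they are not
arbitrary.

\begin{proof}
By Lemma~\ref{Lem:Amenable}, each of (b) and (c) implies (a). Assume (a), and let $S$
be as in Theorem~\ref{Thm:Linear}. Taking $F$ to be a point shows that $|S|\geq cd$.
Lemma~\ref{Lem:Hall} with $k=\max(1,\lfloor cd\rfloor)\geq cd/2$ gives an estimator of
quality at least $c/2$. This proves (b).

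For (c), take the least $j\geq n$ with $\beta2^{-j}\leq\e/2$, and let $L=M_j$. Then
$L\leq\max(2^n,4\beta/\e)^n$, which is a bound of the stated form. For $d\geq4/\e$, let
$N$ and $\Sigma$ be as in Lemma~\ref{Lem:Labeled}. Let $\mu$ be the distribution of $s$
when $(s,r)$ is uniform on $\Sigma$. Taking $F$ to be a point shows that
$|\Sigma|\geq N/2\geq d/4$, so the atoms of $\mu$ are at most $4L/d$.

By Hall's theorem there are disjoint sets $E_\theta\subset\{\theta\}\Sigma$ of size
$\lfloor(1-\e/2)N\rfloor$. This is at least $(1-\e)N$, since $N\geq2/\e$. Define
\[
C(x)=\{\theta:(x,r)\in E_\theta\text{ for some }r\in[L]\}.
\]
Disjointness gives $|C(x)|\leq L$. For each $\theta$, the pair $(\theta s,r)$ lies in
$E_\theta$ with probability at least $(1-\e)N/|\Sigma|\geq1-\e$, and in that case
$\theta\in C(\theta s)$.
\end{proof}

If $G$ is finitely generated and non-amenable, the contrast in (b) persists for every
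fixed threshold in a word metric. An estimator that finds $\theta$ exactly is within
the threshold. A shift-invariant estimator is within the threshold with probability at
most $v/|S|$, where $v$ is the number of points in the corresponding ball.

\section{The non-amenable case: paradoxical decompositions}\label{Sec:Pieces}

\begin{dfn}
An \emph{$M$-fold paradoxical decomposition} of $X$ consists of finitely many pairwise
disjoint sets $P_{r,p}\subset X$ and elements $g_{r,p}\in G$ such that
$\bigcup_pP_{r,p}\,g_{r,p}=X$ for each $r\in[M]$. We write $\tau_M$ for the least
possible number of pieces $P_{r,p}$.
\end{dfn}

Given such a decomposition, let $S_r$ be the set of the elements $g_{r,p}^{-1}$. Then
there is an injection $\iota:X\times[M]\to X$ with $\iota(x,r)\in xS_r$. Conversely,
such an injection gives a decomposition with at most $\sum_r|S_r|$ pieces: sort the
points $\iota(x,r)$ by $r$ and by the element of $S_r$ used. By Hall's theorem,
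$\tau_M$ is therefore the minimum of $\sum_r|S_r|$ over finite sets
$S_1,\ldots,S_M\subset G$ such that
\begin{equation}\label{Eqn:Hall}
\Bigl|\bigcup_{r}F_rS_r\Bigr|\geq\sum_r|F_r|
\qquad\text{for all finite }F_1,\ldots,F_M\subset X
\end{equation}
(compare \cite[Section 2]{EGS}).

In statistical terms, the noise is drawn from one of $M$ distributions, with supports
$S_1,\ldots,S_M$, and we must guess both the distribution and the shift. Condition
(\ref{Eqn:Hall}) says that some non-randomized estimator has positive quality. In the
language of transfers, it says that $r\mapsto S_r\times\{1\}$ is
\emph{non-contracting}, meaning that $|\Psi(W)|\geq|W|$ for all finite $W$.

We no longer need most choices in a transfer to be good. We can therefore try a
different list for each size of fiber, and shorten the labels much faster than before.
The lists come from the following result of Jeronimo, Mittal, Roy and Wigderson
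\cite[Theorem 1.10]{JMRW}.

\begin{quote}
Fix a finite alphabet and $\rho<1$. For each $\lambda>0$ there is a list of words, of
length at most $\lambda^{-2-o(1)}$ as $\lambda\to0$, with the following property. If
the letters are replaced by matrices of norm at most $1$, of any common size, whose
average has norm at most $\rho$, then the average of the words has norm at most
$\lambda$.
\end{quote}

This applies to translation operators on $\ell^2(X)$, by compressing them to larger and
larger finite subsets of $X$. With Lemma~\ref{Lem:Gap}, it shows that a non-amenable
action has lists of norm at most $\lambda$ and length at most $\lambda^{-2-o(1)}$.

\begin{lem}\label{Lem:Fast}
Fix a non-amenable action and an integer $k>14$. For all sufficiently large $M$ there
is a non-contracting transfer of degree $(k+5)^3$ from $M$ labels to at most
$M^{14/k}$ labels.
\end{lem}

\begin{proof}
Take
\[
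t=\lceil M^{1/k}\rceil,\qquad b=k+2,\qquad Y=k+5,\qquad K=t^{10}.
\]
For large $M$ these satisfy (\ref{Eqn:Parameters}). For each $j$ with $0\leq j\leq k$
we choose a list, of length $D_j$ and norm $\lambda_j$. If $j\leq2$, the list consists
of the identity alone, so $D_j=\lambda_j=1$. If $j\geq3$, we require
\[
\lambda_j^2\leq t^{2-j}\qquad\text{and}\qquad D_j\leq t^{j-1},
\]
which is possible for large $t$ by the result just quoted.

Form the transfer (\ref{Eqn:Transfer}) for each of these lists, append $j$ to its new
labels, and let $\Psi$ be the union of the $k+1$ transfers. The degree of $\Psi$ is
$(k+1)Y^2\leq(k+5)^3$. For large $M$ the number of new labels is
$(k+1)Y^2t^{12}\leq t^{13}\leq M^{14/k}$.

Let $W\subset X\times[M]$ be finite, and let $W^j$ consist of the $(x,r)\in W$ with
$t^j\leq|W_x|<t^{j+1}$. The sets $W^0,\ldots,W^k$ partition $W$. We apply
Lemma~\ref{Lem:Key} to $W^j$ and the $j$th list, with $m=t^{j+1}$. Hypothesis (i) holds
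because $m\lambda_j^2\leq t^3$. In (ii), the first alternative holds for $j\leq2$ and
the second holds for $j\geq3$. Hypothesis (iii) holds because $X$ is infinite. Since
$(Y-b-2)(Y-b)\geq1$, the set $\Psi(W)$ has at least $|W^j|$ elements whose label ends
in $j$. Summing over $j$ gives $|\Psi(W)|\geq|W|$.
\end{proof}

\begin{thm}\label{Thm:Pieces}
For every non-amenable action and every $\alpha>3$, there is a constant $B$ such that
\[
\tau_M\leq B\,M(\log M)^\alpha\qquad\text{for all }M\geq2 .
\]
\end{thm}

\begin{proof}
Choose $k>14$ with $3\log(k+5)/\log(k/14)\leq\alpha$, and choose $L$ so that
Lemma~\ref{Lem:Fast} applies whenever there are more than $L$ labels. Starting from
$M$ labels, apply the lemma until at most $L$ remain. Each application divides the
logarithm of the number of labels by at least $k/14$. So there are at most
$\log\log M/\log(k/14)+O(1)$ applications, and the composite has degree
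$O((\log M)^\alpha)$.

By Theorem~\ref{Thm:Linear} there is a finite set $S$, independent of $M$, with
$|FS|\geq L|F|$ for all finite $F$. The transfer that assigns $S\times\{1\}$ to every
remaining label is non-contracting, since a set $W\subset X\times[L]$ projects onto at
least $|W|/L$ points of $X$. Composing with it gives sets $S_1,\ldots,S_M$ of size
$O((\log M)^\alpha)$ that satisfy (\ref{Eqn:Hall}).
\end{proof}

\section{Two examples}\label{Sec:Examples}

A group with a non-abelian free subgroup has $\tau_M\leq2M$: take $S_r=\{1,a_r\}$,
where $a_1,\ldots,a_M$ are free generators of a subgroup. We show that a linear bound
fails in general. The tool is a variant of Ozawa's observation that a decomposition
with few pieces produces a non-amenable subgroup with few generators
\cite[Lemma 4.1]{EGS}.

\begin{lem}\label{Lem:Pigeon}
Let the action be non-amenable, let $L=\lceil2\tau_M/M\rceil$, and let $N$ be a normal
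subgroup of $G$ of finite index $q$. If $M>2Lq^L$, then $N$ has a subgroup, generated
by at most $L^2$ elements, whose action on $X$ is non-amenable.
\end{lem}

\begin{proof}
Take sets $S_r$ that satisfy (\ref{Eqn:Hall}) and have total size $\tau_M$. At least
$M/2$ of them have at most $L$ elements. Write each of these as
$\{s_{r,1},\ldots,s_{r,L}\}$, with repetitions if necessary. Since $M/2>Lq^L$, there
are distinct indices $r_0,\ldots,r_L$ such that all the elements
$s_{r_i,p}\,s_{r_0,p}^{-1}$ lie in $N$. Let $\Omega$ be the set of these elements. It
consists of the identity and at most $L^2$ others, and $S_{r_i}\subset\Omega S_{r_0}$
for each $i$. For finite $F\subset X$, condition (\ref{Eqn:Hall}) gives
\[
(L+1)|F|\leq\Bigl|\bigcup_iFS_{r_i}\Bigr|\leq|F\Omega S_{r_0}|\leq L|F\Omega| .
\]
So (\ref{Eqn:Folner}) holds with $A=\Omega$ and $\eta=1/L$.
\end{proof}

Since $\tau_M\geq M$, we have $2\leq L\leq3\tau_M/M$. A lower bound on $L$ is therefore
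a lower bound on $\tau_M/M$.

\subsection{A group that needs many pieces}

Let $\Gamma$ be the free group on $x_1,\ldots,x_8$. Send $x_i$ to $1+u_i$ in the ring of
power series over $\Z/2\Z$ in noncommuting variables $u_1,\ldots,u_8$. Let $\deg w$ be
the least degree of a monomial in $w-1$. Then $\deg[v,w]\geq\deg v+\deg w$, and
$\Gamma_m=\{w:\deg w\geq m\}$ is a normal subgroup of index at most $2^{8^m}$. If a set
of relators $\mathcal R\subset\Gamma$, possibly infinite, satisfies
\begin{equation}\label{Eqn:GS}
1-8\xi+\sum_{w\in\mathcal R}\xi^{\deg w}<0\qquad\text{for some }\xi\in(0,1),
\end{equation}
then $\langle x_1,\ldots,x_8\mid\mathcal R\rangle$ is called a Golod--Shafarevich
group. Ershov \cite{Ershov} proved that every such group is non-amenable. The
construction below is Golod's; groups of this kind are used in \cite[Theorem 1.3]{EGS}.

\begin{example}
There are a finitely generated non-amenable group $G$ and a constant $c>0$ such that,
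for $G$ acting on itself, $\tau_M\geq cM(\log M)^{1/4}$ for all $M\geq2$.
\end{example}

\begin{proof}
Enumerate all pairs consisting of an integer $m\geq1$ and a list of $4^m$ elements of
$\Gamma_m$. For the $\nu$th pair, choose $\ell$ with $(4/5)^{m\ell}\leq2^{-\nu-1}$, and
put into $\mathcal R$ all $4^{m\ell}$ left-normed commutators of length $\ell$ in the
entries of the list. Each has degree at least $m\ell$. At $\xi=1/5$ the left side of
(\ref{Eqn:GS}) is then at most $1-8/5+1/2<0$, so the resulting group $G$ is
non-amenable. By construction, any $4^m$ elements of the image $N_m$ of $\Gamma_m$ in
$G$ generate a nilpotent, and hence amenable, subgroup.

Let $L=\lceil2\tau_M/M\rceil$ and choose $m$ with $L\leq2^m<2L$. Then $L^2\leq4^m$, and
$N_m$ has index at most $2^{8L^3}$. Lemma~\ref{Lem:Pigeon} forces
$M\leq2L\cdot2^{8L^4}$, which gives the bound.
\end{proof}

\subsection{Actions of free groups}

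For actions we get a better exponent, and we can also make the constant in
Theorem~\ref{Thm:Linear} small. Coset spaces of free groups were used by Golan
\cite{Golan} to prescribe $\tau_2$.

\begin{example}\label{Ex:Action}
For each $k\geq2$, the free group $G$ of rank $k$ has a non-amenable action on a
countable set $X$ with the following properties.
\begin{enumerate}
\item[(a)] There is $c>0$ with $\tau_M\geq cM\log M/\log\log M$ for all large $M$.
\item[(b)] For every finite $S\subset G$ with $|S|\geq k$, some nonempty finite
$F\subset X$ satisfies $|FS|\leq\frac{8}{k-1}|S||F|$.
\end{enumerate}
\end{example}

\begin{proof}
For a finite subset $E$ of a $G$-set, write $\partial E=\sum_a|Ea\setminus E|$, where
$a$ runs over the $k$ free generators. For each prime $p$, map $G$ onto
$G_p=\mathrm{SL}_2(\Z/p\Z)$ by sending two generators to the two standard elementary
matrices and the others to the identity. Let $N_p$ be the kernel, and let
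$q=q_p=p(p^2-1)$ be its index. By Selberg's theorem (see \cite[Section 4.4]{Lub}),
there is $\eta>0$, independent of $p$, such that $\partial E\geq\eta|E|$ for all
$E\subset G_p$ with $|E|\leq q/2$.

Let $X$ be the disjoint union of the coset spaces $H\backslash G$, where $p$ runs over
the primes and $H$ runs over the subgroups of $N_p$ generated by at most $(k-1)q_p/4$
elements.

To verify (\ref{Eqn:Folner}), it is enough to consider a finite set $E$ in one orbit
$H\backslash G$. Suppose first that $|E|\geq q/2$. The Schreier graph of the orbit has
fundamental group $H$, so $E$ spans at most $|E|+(k-1)q/4$ edges. Hence
\[
\partial E\geq(k-1)|E|-(k-1)q/4\geq(k-1)|E|/2 .
\]
Suppose next that $|E|\leq q/2$, and let $\phi(\gamma)$ be the number of points of $E$
that map to $\gamma\in G_p$. At least $\phi(\gamma)-\phi(\gamma a)$ points of
$Ea\setminus E$ map to $\gamma a$. Each set $\{\phi\geq l\}$ with $l\geq1$ has at most
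$q/2$ elements, so
\[
\partial E\geq\sum_{a,\gamma}\max\bigl(\phi(\gamma)-\phi(\gamma a),0\bigr)
=\sum_{l\geq1}\partial\{\phi\geq l\}\geq\eta|E| .
\]
Thus the action is non-amenable.

For (a), let $L=\lceil2\tau_M/M\rceil$. By Bertrand's postulate we can choose $p$ with
$4L^2\leq q_p\leq BL^2$, where $B$ is an absolute constant. Every subgroup of $N_p$
generated by at most $L^2$ elements fixes a point of $X$. So Lemma~\ref{Lem:Pigeon}
forces $M\leq2L(BL^2)^L$, and (a) follows.

For (b), take $p$ so large that $(k-1)q\geq4|S|$. Choose $F_0\subset G_p$ of size
$\lfloor(k-1)q/(4|S|)\rfloor$, and choose a lift $\sigma(\gamma)\in G$ of each
$\gamma\in G_p$. Let $H\subset N_p$ be generated by the elements
\[
\sigma(\gamma)\,s\,\sigma(\gamma s)^{-1},\qquad\gamma\in F_0,\ s\in S .
\]
There are at most $(k-1)q/4$ of them, so $H\backslash G$ is an orbit in $X$. The set
$F=\{H\sigma(\gamma):\gamma\in F_0\}$ has $|F_0|\geq(k-1)q/(8|S|)$ elements. Every point
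of $FS$ has the form $H\sigma(\gamma')$ with $\gamma'\in G_p$, so $|FS|\leq q$. This
gives (b).
\end{proof}

Two questions remain. The first is the correct exponent of $\log M$ in
Theorem~\ref{Thm:Pieces}, which for general actions lies between $1$ and $3$. The
second is whether, in every non-amenable group, the quality $q$ in
Theorem~\ref{Thm:Estimators}(b) can be taken arbitrarily close to $1$, as it can in a
non-abelian free group. By Lemma~\ref{Lem:Hall} and Example~\ref{Ex:Action}(b), a
positive answer would require an expansion bound that is false for general
non-amenable actions.

\end{document}
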